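# COMPUTABLE SOLUTIONS OF ORDER-PRESERVING QUASICOMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quasicomplementarity problems in $R^n$ with a continuous, coercive, strictly T-monotonic operator and a continuous, order-preserving obstacle that is bounded above. We prove that some solution is always computable from the data, although the limits of the known monotonic iterations need not be. More generally, every computable order-preserving self-map of $[0,1]^n$ has a computable fixed point, in contrast with Brouwer's theorem. The program that computes the solution depends on the problem. A single algorithm attains the error $2^{-k}$ for all large $k$ if it may solve finitely many scalar equations exactly. The existence theorem extends to a class of periodic cooperative elliptic quasivariational inequalities with strictly order-preserving obstacles, and there it fails if strictness is dropped.

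*Key words:* Quasicomplementarity problem, Tarski fixed point, Computable analysis, Subsolution, Error bound.

## 1. Introduction

We study the quasicomplementarity problem (QCP) of finding $u\in R^n$ with

$$\min\{Au-f,\ u-Bu\}=0. \tag{1}$$

It is a discrete form of the quasivariational inequalities of impulse control [3]. We use the hypotheses of Zhou, Zan and Zeng [19]:

**(H)** *$A,B:R^n\to R^n$ are continuous. $A$ is strictly T-monotonic, that is, $(Au-Av,(u-v)^+)>0$ whenever $(u-v)^+\ne0$. $B$ is order-preserving. For some $c\in R^n$ we have $Bv\le c$ for all $v$, and $(Av,v-c)/\|v\|\to+\infty$ as $\|v\|\to\infty$.*

They proved that a sequential algorithm (SCP) and a Schwarz algorithm (SA) converge monotonically to solutions of (1). They gave no error estimate, and no computable one exists: the limit can be a vector that no program approximates to prescribed accuracy (Example 1). We ask whether this is a defect of the algorithms or of the problem.

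A vector is *computable* if a program, given $k$, returns a rational vector within $2^{-k}$ of it. A map is computable if a program converts arbitrarily good approximations of the argument into arbitrarily good approximations of the value. Such maps are continuous. For arbitrary continuous data, fix an oracle describing them and let all programs consult it. Our proofs hold without change in this relative sense.

A computable scalar function that changes sign has a computable zero [14]. For $n\ge2$, however, a computable self-map of $[0,1]^n$ may have no computable fixed point, as Orevkov [11] and Baigger [1] showed; see also [5]. Positive results are known for isolated solutions, for convex solution sets [9], and hence for nonexpansive maps in strictly convex spaces of finite dimension [10]. Hypothesis (H) implies none of these properties. Recent work on the complexity of Tarski's theorem [16], such as [2, 6], concerns finite grids. For a continuous map, grid algorithms give a point with small residual, which need not be near a solution.

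We prove that **every computable order-preserving self-map of $[0,1]^n$ has a computable fixed point**, and that (1) has a computable solution whenever its data are computable and satisfy (H). To our knowledge neither statement was known for $n\ge2$. Both follow from Theorem 1, which also covers cooperative elliptic systems (Theorem 5). As in the scalar case, the program depends on the problem. Theorem 4 gives one algorithm for all problems, at the price of finitely many exact scalar solves and an error bound that holds only eventually.

The natural extension of bisection is to keep refining a pair of strict sub- and supersolutions. This is not enough: in $R^3$ the enclosures can shrink to a box containing no computable solution (Example 3). We use instead the subsolutions that can be reached from below by arbitrarily small steps. Among them we find either a smaller strict enclosure or an enclosure in which one more unknown is determined exactly.

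Three ingredients have earlier sources. Subsolutions are closed under maxima, which is the basis of SA in [19]. Ordered chains of subsolutions are familiar from monotone dynamical systems, for example [7]. Cutting a set at rational levels until one point remains is the argument used for convex sets [9].

## 2. Reachable Subsolutions

We treat vectors and functions together. Let $T^d$ be the unit torus, with $T^0$ a single point. Fix a positive integer $\Lambda$, and let $N=\{1,\dots,n\}$. Let $L_0$ be the set of real functions on $T^d$ whose maximum norm and Lipschitz constant are at most $\Lambda$. Put $L=L_0^n$. For $d=0$, which is all that (1) requires, $L=[-\Lambda,\Lambda]^n$.

The set $L$ is convex, compact in the maximum norm, and closed under the pointwise maximum $\vee$ and minimum $\wedge$. Monotonic sequences in $L$ converge in norm. We write $u_i\ll v_i$ if $u_i<v_i$ everywhere on $T^d$, and we put

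$$[a,b]=\{u\in L:a\le u\le b\},\qquad \mu_i(u)=\int_{T^d}u_i,\qquad \mu=\sum_{i\in N}\mu_i .$$

For $d=0$, $\mu_i(u)=u_i$.

Call a function *simple* if it is a trigonometric polynomial with rational coefficients whose norm and Lipschitz constant are less than $\Lambda$. For $d=0$ these are the rationals in $(-\Lambda,\Lambda)$. Simple functions can be enumerated, and finite $2^{-k}$-nets of $L_0$ consisting of them can be computed. Computability of functions refers to uniform approximation by rational trigonometric polynomials.

A subset of $L_0^m$ is *effectively closed* if a program lists open balls, with simple centres and rational radii, whose union is its complement. We use three standard facts [12, 18], each uniform in the given programs.

- **(E1)** If $g$ is a computable real function, then $\{g\le0\}$ is effectively closed. So is the intersection of a computable sequence of effectively closed sets.
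- **(E2)** The projection of an effectively closed subset of $L_0^m$ onto some of the factors is effectively closed.
- **(E3)** If an effectively closed set consists of one point, that point is computable.

Throughout Sections 2 and 3, $p\le q$ are computable elements of $L$. The map $F:[p,q]\to[p,q]$ is computable and order-preserving, and it satisfies

$$u\le v,\quad u_i\ne v_i\quad\Longrightarrow\quad (Fu)_i\ll(Fv)_i. \tag{2}$$

For $d=0$, condition (2) can be arranged by averaging $F$ with the identity. For $d>0$ it is a strong maximum principle for each component. When $F$ must be evaluated on all of $L$, we first truncate the argument to $[p,q]$.

We call $u\in[p,q]$ a *subsolution* if $u\le Fu$, and a *supersolution* if $u\ge Fu$. A *bracket* is a set $[a,b]$ with $a\le b$, where $a$ is a subsolution and $b$ is a supersolution. It is computable if $a$ and $b$ are. Every bracket is mapped into itself by $F$. By (2), for each $i$,

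$$a_i=b_i\qquad\text{or}\qquad a_i\le(Fa)_i\ll(Fb)_i\le b_i. \tag{3}$$

In the first case we call the index $i$ *settled*.

Fix a computable bracket $[a,b]$. A *$\delta$-chain* is a finite sequence $a=x^0\le x^1\le\dots\le x^m$ in $[a,b]$ with

$$x^l\le Fx^l+\delta,\qquad \mu(x^l)-\mu(x^{l-1})\le\delta,\qquad l=1,\dots,m. \tag{4}$$

Let $J_\delta$ be the set of last terms of $\delta$-chains, and put

$$J=J(a,b)=\bigcap_{\delta>0}J_\delta .$$

The elements of $J$ are subsolutions. We call them *reachable*.

**Lemma 1.** *Each $J_\delta$ is compact, and $J$ is effectively closed. Moreover:*

*(a) If $x,y\in J$, then $x\vee y\in J$.*

*(b) If $x,y\in J$, $x\le y$ and $\mu_i(x)\le t\le\mu_i(y)$, then some $z\in J\cap[x,y]$ has $\mu_i(z)=t$.*

*(c) If $x\in J$ and $z\in[x,Fx]$, then $z\in J$.*

*Proof.* An inner term $x^l$ of a $\delta$-chain can be deleted if $\mu(x^{l+1})-\mu(x^{l-1})\le\delta$. Terms can also be repeated. Since $\mu(b)-\mu(a)\le2n\Lambda$, we may therefore always take $m=\lceil4n\Lambda/\delta\rceil+1$. The $\delta$-chains of this length form a compact subset of $L^{m+1}$. By (E1) this subset is effectively closed, uniformly in rational $\delta$. The first assertions follow from (E2) and $J=\bigcap_kJ_{1/k}$.

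Let $x,y\in J$, and let $y^0,\dots,y^m$ be a $\delta$-chain ending at $y$. Since $F$ preserves order,

$$x\vee y^l\le F(x\vee y^l)+\delta .$$

Also $0\le (x\vee y^l)-(x\vee y^{l-1})\le y^l-y^{l-1}$ and $x\vee y^0=x$. So a $\delta$-chain ending at $x$ can be continued by the terms $x\vee y^l$, and all these terms belong to $J_\delta$. This proves (a).

If $x\le y$, these terms lie in $[x,y]$, and one of them, say $z^\delta$, satisfies $|\mu_i(z^\delta)-t|\le\delta$. The compact sets $J_\delta$ shrink as $\delta\downarrow0$. Hence any cluster point of $z^\delta$ has the properties required in (b).

In (c), every point $y$ of the segment from $x$ to $z$ lies in $[a,b]$ and satisfies $y\le Fx\le Fy$. A fine subdivision of this segment therefore continues any $\delta$-chain ending at $x$. ∎

**Lemma 2.** *There are a fixed point $w\in J$ and elements $w^\varepsilon\in[a,b]$, $\varepsilon>0$, such that*

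$$w^\varepsilon=b\wedge(Fw^\varepsilon+\varepsilon) \tag{5}$$

*and $w^\varepsilon$ decreases to $w$ in norm as $\varepsilon\downarrow0$.*

*Proof.* Put $y^0=a$ and $y^{k+1}=b\wedge(Fy^k+\varepsilon)$. This sequence increases in $[a,b]$, and its limit $w^\varepsilon$ satisfies (5). Every $y$ on the segment from $y^k$ to $y^{k+1}$ satisfies

$$y\le Fy^k+\varepsilon\le Fy+\varepsilon .$$

Subdividing these segments gives $y^k\in J_\varepsilon$ for all $k$. Hence $w^\varepsilon\in J_\varepsilon$.

Each $y^k$ is nondecreasing in $\varepsilon$, and so is $w^\varepsilon$. Thus $w^\varepsilon$ decreases to a limit $w$ that belongs to every $J_\delta$. Finally (5) gives $w=b\wedge Fw=Fw$. ∎

The point $w$ need not be computable. The next lemma supplies computable subsolutions that can be used in its place.

**Lemma 3.** *Let $r\in C(T^d)^n$ be computable. If some $x\in J$ satisfies $x\ge r$, then some computable $x\in J$ does.*

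*Proof.* For $I\subset N$ and computable functions $\psi_j$, $j\in I$, consider the effectively closed set

$$Y=\{x\in J:\ x\ge r,\ \ x_j=\psi_j\ \text{ for } j\in I\}.$$

It is nonempty for $I=\emptyset$. Choose $I$ and the $\psi_j$ so that $Y\ne\emptyset$ and $I$ is as large as possible. We must show that $I=N$. Suppose that $i\notin I$. By maximality, no element of $Y$ has a computable $i$-th component.

We first claim that

$$(Fx)_i=x_i\qquad\text{for all }x\in Y. \tag{6}$$

If this fails at $x$, replace $x_i$ by $(Fx)_i$ and call the result $x'$. Lemma 1(c) gives $x'\in Y$, and (2) gives $x'_i=(Fx)_i\ll(Fx')_i$. A simple function close to the mean of $x'_i$ and $(Fx')_i$ lies between them. Substitute it for $x'_i$. By Lemma 1(c) we obtain an element of $Y$ with a computable $i$-th component, which is impossible. This proves (6).

Now let $x,y\in Y$ and $z=x\vee y$. Then $z\in Y$ by Lemma 1(a). By (2) and (6), either $x_i=z_i$ or $x_i\ll z_i$. In the second case $z_i=y_i$. So the $i$-th components of the elements of $Y$ are totally ordered, and each is determined by its integral.

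If $\mu_i$ is constant on $Y$, put $Y'=Y$. Otherwise there are $x,y\in Y$ with $\mu_i(x)<\mu_i(y)$. Replacing $y$ by $x\vee y$, we may assume $x\le y$. Choose a rational $t$ between the two integrals and put $Y'=Y\cap\{\mu_i=t\}$. This set is nonempty by Lemma 1(b), because $J\cap[x,y]\subset Y$.

In both cases $Y'$ is nonempty and effectively closed, and all its elements have the same $i$-th component. That component is computable by (E2) and (E3), a contradiction. ∎

## 3. A Nested Bracket Algorithm

**Algorithm NB**

$1^0$. Choose a computable bracket $[a^0,b^0]$. Let $I$ be its set of settled indices, and put $k:=0$.

$2^0$. Consider all pairs $\hat a,\hat b$ such that $\hat a_i=\hat b_i=a_i^0$ for $i\in I$ and $\hat a_i,\hat b_i$ are simple for $i\notin I$. Search for one with $\|\hat b-\hat a\|<2^{-k-1}$ and

$$a_i^k\ll\hat a_i\ll\hat b_i\ll b_i^k,\qquad \hat a_i\ll(F\hat a)_i,\qquad (F\hat b)_i\ll\hat b_i\qquad(i\notin I). \tag{7}$$

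$3^0$. Put $a^{k+1}:=\hat a$ and $b^{k+1}:=\hat b$, increase $k$ by one, and return to $2^0$.

A true strict inequality between computable functions can be confirmed in finite time. The tests for the different pairs are interleaved, so step $2^0$ finds a pair whenever one exists. If none exists, we say that the algorithm *stalls* at $[a^k,b^k]$. Every $[a^k,b^k]$ is a computable bracket with settled set $I$.

**Lemma 4.** *If Algorithm NB stalls at $[a^k,b^k]$, then $[a^k,b^k]$ contains a computable bracket with more settled indices.*

*Proof.* Write $[a,b]=[a^k,b^k]$ and $\eta=2^{-k-1}$. Assume that every computable bracket in $[a,b]$ has settled set $I$. We construct a pair that passes step $2^0$.

*Step 1: a strict supersolution.* Take $w$ and $w^\varepsilon$ from Lemma 2, and let $i\notin I$. Since $[w,b]$ is a bracket, (3) gives $w_i=b_i$ or $w_i\ll b_i$.

Suppose that $w_i=b_i$. Let $r$ be $a$ with its $i$-th component replaced by $b_i$. Then $r$ is computable and $r\le w\in J$. Lemma 3 gives a computable subsolution $x\in[a,b]$ with $x_i=b_i$. So $i$ is settled in the computable bracket $[x,b]$, contrary to our assumption.

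Thus $w_i\ll b_i$ for all $i\notin I$. For small $\varepsilon$ we also have $w_i^\varepsilon\ll b_i$, and (5) becomes

$$w_i^\varepsilon=(Fw^\varepsilon)_i+\varepsilon\ge w_i+\varepsilon\qquad(i\notin I).$$

Take $\varepsilon$ small, and replace these components of $w^\varepsilon$ by sufficiently close simple functions. We obtain a computable $\hat b\in[a,b]$ with

$$\|\hat b-w\|<\eta/2,\qquad w_i\ll\hat b_i\ll b_i,\qquad (F\hat b)_i\ll\hat b_i\qquad(i\notin I). \tag{8}$$

All elements of $[a,b]$ agree in the components in $I$, so $\hat b$ is a supersolution.

*Step 2: a small bracket.* A chain ending at $w$ lies in $[a,w]$. Hence $w\in J(a,\hat b)$. Choose a computable $r$ with $w-\eta/2\le r\le w$. Lemma 3, applied to $[a,\hat b]$, gives a computable subsolution $a'\in[a,\hat b]$ with $a'\ge r$. Then $[a',\hat b]$ is a computable bracket and $\|\hat b-a'\|<\eta$.

*Step 3: a strict subsolution.* Every computable bracket in $[a',\hat b]$ again has settled set $I$. Our hypotheses are invariant under the passage from $F$ to $u\mapsto-F(-u)$. So the mirror image of Step 1 applies to $[a',\hat b]$. It gives $\hat a\in[a',\hat b]$, simple in the components outside $I$, with

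$$a'_i\ll\hat a_i\ll\hat b_i,\qquad \hat a_i\ll(F\hat a)_i\qquad(i\notin I).$$

Together with (8), this shows that $\hat a,\hat b$ satisfy (7) and $\|\hat b-\hat a\|<\eta$. ∎

**Theorem 1.** *Let $p\le q$ be computable elements of $L$. Let $F:[p,q]\to[p,q]$ be computable and order-preserving, and suppose that (2) holds. Then every computable bracket, in particular $[p,q]$, contains a computable fixed point of $F$.*

*Proof.* Run Algorithm NB from the given bracket. If it stalls, restart it from a bracket supplied by Lemma 4. The number of settled indices increases at each restart, and the algorithm cannot stall when all indices are settled. So after at most $n$ restarts we have a run that never stalls.

In that run $a^k$ increases, $b^k$ decreases, and $\|b^k-a^k\|<2^{-k}$ for $k\ge1$. The initial bracket of the run is given by a finite program, so the common limit $u^*$ is computable. From $a^k\le Fa^k$ and $Fb^k\le b^k$ we obtain $Fu^*=u^*$. ∎

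**Remark 1.** We do not claim that a stall can be detected, or that the restart can be found by one program for all $F$. The restarts are a finite amount of information about $F$, which is built into the program for $u^*$. Theorem 4 addresses this dependence.

## 4. Computable Solutions of (1)

In this section $d=0$. A map $H$ into $R^n$ is a *Z-function* if $u\le v$ and $u_i=v_i$ imply $H_i(u)\ge H_i(v)$. No monotonicity of $H_i$ in $u_i$ is required.

**Theorem 2.** *Let $p\le q$ be computable vectors, and let $H:[p,q]\to R^n$ be a computable Z-function with $H(p)\le0\le H(q)$. Then $H$ has a computable zero. In particular, every computable order-preserving map $G:[0,1]^n\to[0,1]^n$ has a computable fixed point.*

*Proof.* Let $u[i,t]$ denote $u$ with its $i$-th coordinate replaced by $t$. Define

$$P_i^{\pm}(u)=\min_{p_i\le t\le q_i}\Big\{\big(\pm H_i(u[i,t])\big)^++|t-u_i|\Big\},\qquad (Fu)_i=u_i+\frac{P_i^-(u)-P_i^+(u)}4 .$$

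These functions are computable. We have $P_i^\pm(u)\ge0$, with equality exactly when $\pm H_i(u)\le0$. So $u_i-(Fu)_i$ has the same sign as $H_i(u)$.

Both $P_i^+$ and $P_i^-$ are 1-Lipschitz in $u_i$. In the other variables, $P_i^+$ is nonincreasing and $P_i^-$ is nondecreasing. Therefore

$$u\le v\quad\Longrightarrow\quad Fv-Fu\ge\tfrac12(v-u).$$

Thus $F$ preserves order and satisfies (2). It maps $[p,q]$ into itself because $Fp\ge p$ and $Fq\le q$. Theorem 1, with $\Lambda$ large, gives a computable zero of $H$. For the last assertion take $H(u)=u-Gu$. ∎

**Theorem 3.** *If (H) holds and $A,B,f$ are computable, then (1) has a computable solution.*

*Proof.* Let $u\le v$ and $u_i=v_i$. For $t>0$, T-monotonicity applied to $u+te_i$ and $v$ gives $(A(u+te_i))_i>(Av)_i$. Letting $t\downarrow0$ shows that $A$ is a Z-function. Hence so is

$$H(u)=\min\{Au-f,\ u-Bu\}.$$

Strict T-monotonicity also shows that $Au\le Av$ implies $u\le v$. In particular $A$ is injective. For any $y$, coercivity gives $(Av-y,v-c)>0$ on a large sphere centred at $c$. So $Av=y$ is solvable by Brouwer's theorem. If $y$ is computable, the unique solution is computable by (E1) and (E3).

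Choose a rational vector $y\ge f\vee Ac$, and put $p=A^{-1}f$, $q=A^{-1}y$. Then $p\le q$ and $q\ge c\ge Bq$. Hence $H(p)\le0\le H(q)$, and Theorem 2 applies. ∎

**Remark 2.** If $B_1,B_2$ preserve order, then $\max\{u-B_2u,\ \min\{Au-f,\ u-B_1u\}\}$ is also a Z-function. So the bilateral problem with computable data has a computable solution between any ordered pair of computable sub- and supersolutions.

**Remark 3.** Consider a game with finitely many players, rational boxes as strategy sets, and computable payoffs $\pi_j$. Suppose that each $\pi_j$ is concave and supermodular in the player's own strategy, and has increasing differences with the other strategies. The unique maximizer of $\pi_j(v,u_{-j})-|v-u_j|^2$ depends computably on $u$, and it is order-preserving by Topkis's theorem [17]. By concavity, the fixed points of the resulting map are the pure Nash equilibria. So the game has a computable pure equilibrium.

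We now remove the dependence of the program on the problem. A *scalar solver* receives a procedure for evaluating a continuous function $\varphi$ on an interval, with $\varphi\le0$ at the left end and $\varphi\ge0$ at the right end. It selects some zero and supplies approximations of it to any requested accuracy.

For nested intervals $[\alpha_s,\beta_s]$, the function

$$\varphi(t)=\sum_{s\ge1}2^{-s}\big((t-\beta_s)^+-(\alpha_s-t)^+\big) \tag{9}$$

vanishes on their intersection. It is negative to the left of the intersection and positive to the right.

**Theorem 4.** *There is one algorithm with the following property. It is given a scalar solver and an oracle describing vectors $p\le q$ and a continuous Z-function $H$ on $[p,q]$ with $H(p)\le0\le H(q)$. Whichever zeros the solver selects, the algorithm submits only finitely many equations to it, and produces rational vectors $u^k$ such that*

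$$\|u^k-u^*\|\le2^{-k}$$

*for some zero $u^*$ of $H$ and all sufficiently large $k$.*

*Proof.* Fix a rational box containing $[p,q]$. Enumerate all programs that consult the data oracle, and read their outputs as lists of rational boxes.

For program $j$, start with the fixed box and intersect it successively with the boxes printed during the first $s$ steps. Ignore any box that would make the intersection empty. As $s$ increases, this gives nested nonempty boxes. By (9), $n$ scalar equations give a point common to them all. Truncate this point to $[p,q]$ and call it $v^j$.

Begin with $j=1$. At step $k$, evaluate $H(v^j)$ with error at most $2^{-k}$. If the result proves that $H(v^j)\ne0$, increase $j$ by one and form the new $v^j$. Then output a rational vector within $2^{-k}$ of the current $v^j$.

By Theorem 2, relative to the data oracle, some program prints boxes shrinking to a zero of $H$. The index $j$ never passes that program, so it is eventually constant. The final $v^j$ is a zero, since otherwise it would be rejected. ∎

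**Remark 4.** The scalar solver cannot be dropped from Theorem 4, even for $n=1$, because no algorithm finds zeros of all sign-changing functions with finitely many revisions of its output [4]. We claim no bound on the running time. Indeed, any computable number in $(0,1)$ is the unique zero of an increasing polynomial-time function [8]. We do not know whether finitely many scalar equations suffice to obtain the error bound for *every* $k$.

## 5. Elliptic Quasivariational Inequalities

Let $d\ge1$. On $T^d$ consider

$$\min\{-\Delta u_i+g_i(x,u),\ u_i-(Bu)_i\}=0,\qquad i\in N. \tag{10}$$

Solutions are continuous viscosity solutions. Let $K,M$ be positive integers and $e=(1,\dots,1)$. We assume:

**(G)** *$g:T^d\times[-K,K]^n\to R^n$ is computable, and $g(x,-Ke)\le0\le g(x,Ke)$. The function $Mu_i-g_i(x,u)$ is strictly increasing in $u_i$ and nondecreasing in the other $u_j$.*

**(B)** *$B$ is computable and order-preserving on $\{u\in C(T^d)^n:\|u\|\le K\}$. Its values satisfy $Bu\le Ke$ and have a common Lipschitz constant.*

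**Theorem 5.** *Assume (G) and (B), and suppose that $B$ satisfies (2). Then (10) has a computable solution with $\|u\|\le K$. Under (G) alone, so does the system $-\Delta u+g(x,u)=0$.*

*Proof.* Given $u$ and $i$, put $h=Mu_i-g_i(\cdot,u)$ and $\psi=(Bu)_i$. By (G), $|h|\le MK$. Let $X_t=x+\sqrt2\,W_t$, where $W$ is Brownian motion, and define

$$(Fu)_i(x)=\sup_\tau E\Big[\int_0^\tau e^{-Mt}h(X_t)\,dt+e^{-M\tau}\psi(X_\tau)\Big]. \tag{11}$$

The supremum is over stopping times $\tau\le\infty$, and the last term is zero when $\tau=\infty$. By the theory of optimal stopping [13, Chapter 5], this function is the unique viscosity solution $v$ of $\min\{(M-\Delta)v-h,\ v-\psi\}=0$. So fixed points of $F$ solve (10). Formula (11) shows that $F$ preserves order and that $\|Fu\|\le K$.

Let $z=(M-\Delta)^{-1}h$. The strong Markov property gives

$$(Fu)_i(x)=z(x)+\sup_\tau E\big[e^{-M\tau}(\psi-z)(X_\tau)\big]. \tag{12}$$

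The estimate $\|\nabla e^{t\Delta}h\|\le Ct^{-1/2}\|h\|$ bounds the Lipschitz constant of $z$ independently of $u$. By translation invariance, the Lipschitz constant of the supremum in (12) is at most that of $\psi-z$. Hence $F$ maps $[-Ke,Ke]\subset L$ into itself if $\Lambda$ is large.

The function $z=\int_0^\infty e^{-Mt}e^{t\Delta}h\,dt$ is computable from $h$. In (12), round $\tau$ up to a multiple of $s\le1$, and replace it by $\infty$ when it exceeds $S$. This changes the expectation by at most $C(\sqrt s+e^{-MS})$, uniformly on $[-Ke,Ke]$. The resulting discrete stopping problem is solved by finitely many maxima and Gaussian convolutions. So $F$ is computable.

It remains to check (2). Let $u\le u'$ and $u_i\ne u'_i$, and mark the quantities belonging to $u'$ by primes. Then $h'\ge h$ and $h'\ne h$, so $\zeta=z'-z$ is positive everywhere. Since $\psi\ll\psi'$, there is $\theta\in(0,1]$ with $\psi'-\psi\ge\theta\zeta$. For every $\tau$, the expectation in (11) therefore increases by at least

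$$\theta\,E\Big[\int_0^\tau e^{-Mt}(h'-h)(X_t)\,dt+e^{-M\tau}\zeta(X_\tau)\Big]=\theta\zeta(x)>0 .$$

Thus (2) holds, and Theorem 1 applies. For the system without obstacle, take $(Fu)_i=z$ in the same argument. ∎

## 6. Counterexamples

All data in this section are computable. Examples 1, 2 and 4 adapt classical constructions.

**Example 1** *(SCP and SA have no computable error bound).* Following Specker [15], take a computable increasing sequence of positive rationals $\alpha_s$ with a noncomputable limit $\alpha<1/2$. Put $\beta_s=1-\alpha_s$, and define $\varphi$ by (9). Let $n=1$, $Au=u$, $f=-1$, and

$$Bu=v-\varphi(v)/2,$$

where $v$ is the truncation of $u$ to $[0,1]$. Then (H) holds, and the solution set of (1) is $[\alpha,1-\alpha]$. Both algorithms of [19] reduce to $u^{k+1}=Bu^k$. Unless $u^0$ is already a solution, the limit is $\alpha$ or $1-\alpha$. For a computable $u^0$ outside the solution set, the errors therefore have no computable bound tending to zero.

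**Example 2** *(Order preservation is needed).* Let $G:[0,1]^2\to[0,1]^2$ be computable without computable fixed points [1]. Let $A$ be the identity and $f=(-1,-1)$. Put $Bu=Gv$, where $v$ is the truncation of $u$ to the square. Then (H) holds except for order preservation. The solutions of (1) are the fixed points of $G$, so none is computable.

**Example 3** *(Strict enclosures can lose every computable solution).* Take a nonempty effectively closed set $C\subset[0,1]$ without computable points (see [9]). Write $C=\bigcap_{s\ge1}C_s$, where the $C_s\subset[0,1]$ form a computable decreasing sequence of finite unions of closed rational intervals. Then $\alpha_s=\min C_s$ increases to $\alpha=\min C$, and $\alpha_s<\alpha$.

Define $\varphi$ by (9) with $\beta_s=1$, and put

$$\sigma(z)=\sum_{s\ge1}2^{-s}\operatorname{dist}(z,C_s),\qquad h(y,z)=\varphi(z)+\tfrac14(1-y)^+\sigma(z).$$

On $[-2,2]^3$ consider the Z-function

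$$H(y,z,w)=\big((y-1)^+-(-y-1)^+,\ \ h(y,z),\ \ -h(-y,-w)\big).$$

At $z=-2$ and at every $z=\alpha_s$ we have $\varphi(z)=-\sigma(z)<0$. Hence $h(y,z)<0$ at these values of $z$, for all $y\in[-2,2]$. It follows that $H$ is negative at the lowest corner and positive at the highest. By Theorem 2 it has a computable zero.

If all components of $H(y,z,w)$ are negative, then $y<-1$, $z<\alpha$ and $w<-1$. Conversely, they are all negative at $(y,\alpha_s,w)$ whenever $y,w<-1$. The reflection $(y,z,w)\mapsto(-y,-w,-z)$ gives the corresponding statements for positive values. So the intersection of all boxes $[a,b]$ with $H(a)<0<H(b)$ componentwise is

$$Q=[-1,1]\times[\alpha,1]\times[-1,-\alpha].$$

On $Q$ we have $\varphi(z)=\varphi(-w)=0$. A zero of $H$ in $Q$ therefore satisfies

$$(1-y)\,\sigma(z)=(1+y)\,\sigma(-w)=0 .$$

Thus $z\in C$ or $-w\in C$, and $Q$ contains no computable zero.

**Example 4** *(Strictness is needed in Theorem 5).* We use the failure of the intermediate value theorem for computable sequences [14]. Let $E_0,E_1$ be disjoint computably enumerable sets of positive integers that no computable set separates. Put $\delta_j=2^{-s}$ if $j$ enters $E_1$ at step $s$, put $\delta_j=-2^{-s}$ if it enters $E_0$ at step $s$, and put $\delta_j=0$ otherwise. This is a computable sequence of reals.

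On $T^1$ choose a computable sequence of nonnegative $C^2$ bumps $\psi_j$ with disjoint supports and $\|\psi_j\|_{C^2}\le2^{-j}$. Choose also a computable sequence of points $\xi_j$ with $\psi_j(\xi_j)>0$. Let $\chi$ be truncation to $[0,1]$. Take $n=1$, $g(x,u)=u+1$, and

$$Bu=\sum_{j\ge1}\chi\big(t_j(u)+\delta_j\big)\psi_j,\qquad t_j(u)=u(\xi_j)/\psi_j(\xi_j).$$

Then (G) and (B) hold with $K=1$ and $M=2$.

Every $v=Bu$ satisfies $-v''+v+1\ge0$. Hence $v$ is the unique solution of the obstacle problem with obstacle $v$. So every solution of (10) satisfies $u=Bu$, and consequently $t_j=\chi(t_j+\delta_j)$. This forces $t_j=1$ for $j\in E_1$ and $t_j=0$ for $j\in E_0$. If $u$ were computable, we could approximate each $t_j$ within $1/4$ and compare the result with $1/2$. That would separate $E_0$ from $E_1$. Therefore this instance of (10) has no computable solution.
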